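\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\supp}{\operatorname{supp}}

\title{A Short Convergence Proof of the Modified Block Newton Algorithm for $\ell_0$-Regularized Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the global and quadratic convergence theorems of Ye and Li for their modified block Newton method. Each iteration is described by two scalars, and comparing them yields both descent and a step size bound. The step size bound is needed only near the accumulation point. There, one trapping argument fixes the index set and proves convergence of the whole sequence. The proof uses only calculus and linear algebra, and it covers the entire stated range of parameters. An example shows that the two-sided Hessian bound, which the original proof also uses, cannot be replaced by an upper bound alone.
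\end{abstract}

\noindent\textbf{Keywords:} sparse optimization, Newton method, global convergence, quadratic convergence

\section{Introduction}

Sparse models in compressed sensing, statistics and machine learning often lead to the problem
\begin{equation}\label{L0}
\min_{x\in\mathbb R^n}\ f(x)+\lambda\|x\|_0 .
\end{equation}
Here $f$ is a $C^2$ function with $\inf f>-\infty$, $\lambda>0$, and $\|x\|_0$ is the number of nonzero entries of $x$.

First-order methods for \eqref{L0} include iterative hard-thresholding (IHT, \cite{BD}) and forward-backward splitting (FBS, \cite{ABS}). Among second-order methods, Zhou, Pan and Xiu proposed a globally and quadratically convergent subspace Newton method (NL0R, \cite{ZPX}), which builds on Newton hard-thresholding pursuit (NHTP, \cite{ZXQ}). Subspace Newton methods for related models are studied in \cite{WPY,XTY,YLbox}. Ye and Li \cite{YL} removed the off-diagonal block from the Jacobian of NL0R and regularized the Hessian block. Their main result \cite[Theorems 4 and 5]{YL} is that the resulting method, MBNL0R, still converges globally and quadratically.

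The only proof of this result that we know is the one in \cite{YL}, which follows \cite{ZPX}. It starts with three lemmas. The first two branch on whether the index set changes and on which direction is taken, and the second checks the signs of five auxiliary constants. The proof then imports an identification and convergence theorem from \cite{ZPX} and a unit step theorem from \cite{Fac}. It is natural to ask how much of this is needed.

In this paper, we prove the result from two short lemmas, without importing any convergence theorem. There are three simplifications. First, both directions and both kinds of index update satisfy the same inequalities in two scalars $E_k$ and $P_k$, so the line search is analyzed in one computation. Second, we bound the step size only near the accumulation point, where the Newton matrix $Q$ satisfies $Q^2\preceq\|Q\|Q$. Elsewhere it suffices that $f$ does not increase. Third, we show that a late iterate near the accumulation point keeps its index set and has its successor nearby. This gives identification and convergence together.

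Several ingredients are borrowed. The comparison of entering and leaving indices in Lemma~\ref{lem1}(i) and the expansion of the Armijo test in Lemma~\ref{lem2} come from \cite[Lemmas 3.2 and 3.3]{ZPX}, and the bound \eqref{EP} adapts an estimate of \cite[Lemma 4.1]{YL}. The trapping argument is a variant of the capture theorem for smooth descent methods, and the final Taylor estimates are the classical ones for Newton's method; see \cite[Chapter 1]{Ber}. All of them are proved below.

Section 2 fixes the assumptions and Section 3 recalls the method. The proof is in Section 4. Section 5 contains an example on the smoothness assumption, and Section 6 concludes.

\medskip
\noindent Notations. For $T\subseteq\{1,\dots,n\}$, $\overline T$ is its complement and $x_T$ is the subvector of $x$ indexed by $T$. We write $\nabla_Tf$ and $\nabla_T^2f$ for the corresponding subvector of $\nabla f$ and principal submatrix of $\nabla^2f$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\preceq$ is the semidefinite order. Statement numbers in \cite{YL,ZPX} refer to the arXiv versions.

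\section{Preliminaries}

\begin{definition}
The function $f$ is strongly smooth with constant $L>0$ if $\|\nabla^2f(x)\|\le L$ for all $x$, or equivalently if $\nabla f$ is $L$-Lipschitz continuous.
\end{definition}

By Taylor's formula, such a function satisfies
\begin{equation}\label{smooth}
f(z)\le f(x)+\langle\nabla f(x),z-x\rangle+\tfrac L2\|z-x\|^2\qquad\text{for all }x,z.
\end{equation}
The definitions printed in \cite{YL,ZPX} display only \eqref{smooth}, but both papers use the term in the two-sided sense above; see \cite[(4.4)]{YL} and \cite[(2.6)]{ZPX}. The two conditions agree when $f$ is convex. Section~5 shows that the convergence theorem is false under \eqref{smooth} alone.

\begin{definition}
The function $f$ is locally strongly convex around $x^*$ with constant $\ell_*>0$ if
\[
f(z)\ge f(x^*)+\langle\nabla f(x^*),z-x^*\rangle+\tfrac{\ell_*}2\|z-x^*\|^2\qquad\text{for all $z$ near $x^*$}.
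\]
\end{definition}

We use only the consequence $\nabla^2f(x^*)\succeq\ell_*I$. It implies $\ell_*\le L$.

\section{Modified Block Newton Method}

Let $g^k:=\nabla f(x^k)$ and $F_\tau(x;T):=(\nabla_Tf(x),\,x_{\overline T})$. We state the method of \cite{YL} without its stopping test, and we index the sets $T_k$ as in the proofs of that paper.

\medskip
\noindent\textbf{Algorithm 1} (MBNL0R).
\begin{description}
\item[S0.] Choose $\tau,\delta,D>0$, $\sigma\in(0,1/2)$, $\beta\in(0,1)$ and $x^0\in\mathbb R^n$. Put $T_{-1}=\emptyset$ and $k=0$.
\item[S1.] Let $\widetilde T_k=\{i:|x_i^k-\tau g_i^k|\ge\sqrt{2\tau\lambda}\}$. Put $T_k=T_{k-1}$ if $\widetilde T_k\subseteq T_{k-1}$, and $T_k=\widetilde T_k$ otherwise.
\item[S2.] Put $\mu_k=\min\{\|F_\tau(x^k;T_k)\|^2,D\}$, $Q_k=\nabla^2_{T_k}f(x^k)+\mu_kI$ and $d^k_{\overline T_k}=-x^k_{\overline T_k}$. Solve $Q_kd^k_{T_k}=-g^k_{T_k}$, and accept this Newton direction if
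\begin{equation}\label{test}
\langle g^k_{T_k},d^k_{T_k}\rangle\le-\delta\|d^k\|^2+\frac1{4\tau}\|x^k_{\overline T_k}\|^2-\mu_k\|d^k_{T_k}\|^2 .
\end{equation}
If there is no solution or the test fails, take the gradient direction $d^k_{T_k}=-g^k_{T_k}$.
\item[S3.] Let $x^k(\alpha)$ equal $x^k_{T_k}+\alpha d^k_{T_k}$ on $T_k$ and $0$ on $\overline T_k$. Let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with
\begin{equation}\label{armijo}
f(x^k(\alpha))\le f(x^k)+\sigma\alpha\langle g^k,d^k\rangle .
\end{equation}
\item[S4.] Put $x^{k+1}=x^k(\alpha_k)$, increase $k$ by one and return to S1.
\end{description}

By construction,
\begin{equation}\label{support}
\supp(x^k)\subseteq T_{k-1}\qquad(k\ge1).
\end{equation}
Ye and Li also require $\lambda<\underline\lambda:=\min\{\frac\tau2|\nabla_if(0)|^2:\nabla_if(0)\ne0\}$. Our proofs work for every $\lambda>0$.

\section{Global convergence}

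Throughout this section, $f$ is strongly smooth with constant $L$, $0<\delta\le\min\{1,2L\}$ and $0<\tau<\overline\tau$. The constants are those of \cite[(4.1)]{YL}:
\begin{gather*}
\overline\alpha:=\min\Big\{\frac{1-2\sigma}{L/\delta-\sigma},\ \frac{2(1-\sigma)\delta}L,\ 1\Big\},\qquad
\gamma:=\beta\overline\alpha,\qquad 0<\nu\le\frac{\gamma(1-\sigma)}{1-\gamma\sigma},\\
\overline\tau:=\min\Big\{\frac{2\gamma\delta}{nL^2},\ \frac\gamma n,\ \frac1{4L},\ \frac\nu{n(2L+D)}\Big\}.
\end{gather*}
Since $\nu\le\gamma<1$, we have
\begin{equation}\label{par}
4\tau L\le1,\qquad n\tau\le\gamma,\qquad n\tau(2L+D)\le\gamma,\qquad n\tau L^2\le\delta .
\end{equation}
The last inequality follows from the third and $\gamma\le2\delta/L$. Nothing else about $\tau$ is needed for Theorems~\ref{global} and~\ref{quad}.

Let $u^k$ and $w^k$ be the vectors $d^k_{T_k}$ and $x^k_{\overline T_k}$, extended by zeros to $\mathbb R^n$. They are orthogonal, and
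\[
d^k=u^k-w^k,\qquad x^k(\alpha)=x^k+\alpha u^k-w^k .
\]
Define
\[
E_k:=\frac{n\tau}2\|g^k_{T_k}\|^2,\qquad P_k:=\frac{\|w^k\|^2}{4\tau}-\langle g^k,u^k\rangle .
\]
The number $E_k$ bounds the cost of deleting $w^k$, and $P_k$ measures the gain from moving along $u^k$. In the proofs of the two lemmas we drop the index $k$.

\begin{lemma}[Cost and gain]\label{lem1}
Let $k\ge1$.
\begin{enumerate}
\item[(i)] If $T_k\ne T_{k-1}$, then $E_k\ge n\lambda$. In all cases, $-\langle g^k,w^k\rangle\le E_k-\|w^k\|^2/(2\tau)$.
\item[(ii)] We have $\delta\|u^k\|^2\le P_k$ and $2E_k\le P_k$. If $\nabla^2f(x^k)\succeq0$, then $2E_k\le\gamma P_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $T=T_{k-1}$, then $w=0$ by \eqref{support} and the claim is trivial. Otherwise $T=\widetilde T$ contains some $i\notin T_{k-1}$. Then $x_i=0$, so $\tau^2g_i^2\ge2\tau\lambda$ and $E\ge n\lambda$. Hence
\[
\|w\|^2-2\tau\langle g,w\rangle\le\sum_{j\notin T}(x_j-\tau g_j)^2\le2\tau n\lambda\le2\tau E .
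\]

(ii) For the gradient direction, $P\ge\|u\|^2=\|g_T\|^2$, and all three claims follow from $\delta\le1$ and $n\tau\le\gamma$. For the Newton direction, \eqref{test} gives $P\ge(\delta+\mu)\|u\|^2$. From $g_T=-Qd_T$, $\mu\le D$ and \eqref{par},
\begin{equation}\label{EP}
2E\le n\tau(L+\mu)^2\|u\|^2\le(n\tau L^2+\gamma\mu)\|u\|^2\le P .
\end{equation}
If $\nabla^2f(x)\succeq0$, then $0\preceq Q\preceq(L+D)I$ and so $Q^2\preceq(L+D)Q$. Since $\langle d_T,Qd_T\rangle=-\langle g,u\rangle\le P$, we get $2E=n\tau\|Qd_T\|^2\le n\tau(L+D)P\le\gamma P$.
\end{proof}

\begin{lemma}[Descent]\label{lem2}
Let $k\ge1$. Any step accepted in S3 satisfies $f(x^{k+1})<f(x^k)$ or $x^{k+1}=x^k$. If $2E_k\le\gamma P_k$, then S3 terminates and
\begin{equation}\label{decrease}
f(x^{k+1})\le f(x^k)-\sigma E_k .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem1},
\begin{equation}\label{slope}
\langle g,d\rangle=\langle g,u\rangle-\langle g,w\rangle\le E-P-\frac{\|w\|^2}{4\tau}\le-\frac P2-\frac{\|w\|^2}{4\tau}.
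\end{equation}
The right side is negative unless $u=w=0$, so \eqref{armijo} gives the first claim.

Now let $2E\le\gamma P$ and $\alpha\in[\gamma,\overline\alpha]$, so that $E\le\alpha P/2$. Apply \eqref{smooth}, then the definition of $P$, Lemma~\ref{lem1}(i) and $\|u\|^2\le P/\delta$:
\begin{align*}
f(x(\alpha))-f(x)-\sigma\alpha\langle g,d\rangle
&\le\alpha(1-\sigma)\langle g,u\rangle-(1-\sigma\alpha)\langle g,w\rangle+\frac L2\big(\alpha^2\|u\|^2+\|w\|^2\big)\\
&\le\frac{\alpha P}2\Big[\alpha\Big(\frac L\delta-\sigma\Big)-(1-2\sigma)\Big]+\frac{\|w\|^2}{4\tau}\Big[\alpha(1+\sigma)+2\tau L-2\Big].
\end{align*}
The first bracket is nonpositive because $\alpha\le\overline\alpha$. The second is at most $\frac32+\frac12-2=0$. So \eqref{armijo} holds on $[\beta\overline\alpha,\overline\alpha]$. This interval contains one of $1,\beta,\beta^2,\dots$, hence $\alpha_k\ge\gamma$. By \eqref{armijo} and \eqref{slope}, $f$ decreases by at least $\sigma\gamma P/2\ge\sigma E$.
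\end{proof}

The next two theorems contain \cite[Theorems 4 and 5]{YL}.

\begin{theorem}[Global convergence]\label{global}
Let $f$ be strongly smooth with constant $L$, and let $x^*$ be an accumulation point of a sequence $\{x^k\}$ generated by MBNL0R. Assume that $f$ is locally strongly convex around $x^*$ with constant $\ell_*$, that $\tau\in(0,\overline\tau)$, and that $\delta\in(0,\min\{1,\ell_*\})$. Then:
\begin{enumerate}
\item[(i)] $x^k\to x^*$, the sets $T_k$ are eventually constant, and $x^*$ is a strict local minimizer of \eqref{L0}.
\item[(ii)] For all large $k$, the Newton direction is accepted and $\alpha_k=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Since $\delta<\ell_*$, we have $\nabla^2f\succeq\delta I$ on a ball $B$ centered at $x^*$. There are finitely many index sets, so for some $T$ the point $x^*$ is an accumulation point of $\{x^k\}_{k\in K}$, where
\[
K:=\{k\ge1:\ x^k\in B,\ T_{k-1}=T\}.
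\]
By \eqref{support}, these iterates lie in $V:=\{x:x_{\overline T}=0\}$, and so does $x^*$.

By the two lemmas, $\{f(x^k)\}_{k\ge1}$ is nonincreasing, hence convergent, and \eqref{decrease} holds for $k\in K$. Thus $E_k\to0$ along $K$. For all large $k\in K$, Lemma~\ref{lem1}(i) then gives $T_k=T$, and so $w^k=0$. It follows that $g_T^k\to0$ along $K$ and $\nabla_Tf(x^*)=0$. For the same $k$,
\begin{gather*}
\delta\|x^k-x^*\|^2\le\langle g^k-\nabla f(x^*),x^k-x^*\rangle\le\|g_T^k\|\,\|x^k-x^*\|,\\
\delta\|d^k\|^2\le P_k\le\|g^k_T\|\,\|d^k\|.
\end{gather*}
Therefore
\[
\|x^{k+1}-x^*\|\le\|x^k-x^*\|+\|d^k\|\le\frac2\delta\|g_T^k\|\to0\qquad\text{along }K .
\]
So every large $k\in K$ has $x^{k+1}\in B$ and $T_k=T$, which means $k+1\in K$. As $K$ is infinite, it contains all large integers. Hence $T_k=T$ eventually, $x^k\to x^*$ and $d^k\to0$.

Let $x\ne x^*$ be a point of $B$ so close to $x^*$ that $\supp(x)\supseteq\supp(x^*)$ and $f(x)>f(x^*)-\lambda$. If $x\notin V$, then $\|x\|_0\ge\|x^*\|_0+1$. If $x\in V$, then $f(x)>f(x^*)$, because $f$ is strongly convex on $B$ and $\nabla_Tf(x^*)=0$. In both cases the objective of \eqref{L0} is larger at $x$ than at $x^*$.

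(ii) For large $k$ we have $w^k=0$ and $Q_k\succeq(\delta+\mu_k)I$. So the Newton direction exists and satisfies
\[
\langle g^k,d^k\rangle=-\langle d_T^k,Q_kd_T^k\rangle\le-(\delta+\mu_k)\|d^k\|^2,
\]
which is \eqref{test}. The equality also shows that $\langle d^k,\nabla^2f(x^k)d^k\rangle\le-\langle g^k,d^k\rangle$. Since $x^k\to x^*$ and $d^k\to0$, Taylor's formula gives
\begin{align*}
f(x^k+d^k)-f(x^k)-\sigma\langle g^k,d^k\rangle
&\le(\tfrac12-\sigma)\langle g^k,d^k\rangle+o(\|d^k\|^2)\\
&\le-\big[(\tfrac12-\sigma)\delta-o(1)\big]\|d^k\|^2 .
\end{align*}
Thus \eqref{armijo} holds with $\alpha=1$ for all large $k$.
\end{proof}

\begin{theorem}[Quadratic convergence]\label{quad}
In the setting of Theorem~\ref{global}, let $\nabla^2f$ be Lipschitz continuous near $x^*$ with constant $M_*$. Then, for every $C>M_*/2$ and all large $k$,
\begin{equation}\label{rate}
\|x^{k+1}-x^*\|\le\frac C{\ell_*}\|x^k-x^*\|^2 .
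\end{equation}
If $C$ is large enough, \eqref{rate} holds for all $k\ge0$.
\end{theorem}

\begin{proof}
Let $e^k:=x^k-x^*$, and keep $T$ and $V$ from the previous proof. For large $k$ we have $e^k\in V$ and $e^{k+1}=e^k+d^k$, where $d^k$ is the Newton direction. Since $\nabla_Tf(x^*)=0$,
\[
Q_ke_T^{k+1}=Q_ke^k_T-g_T^k=\mu_ke_T^k+\int_0^1\big[\nabla_T^2f(x^k)-\nabla_T^2f(x^*+te^k)\big]e_T^k\,dt .
\]
Moreover, $\mu_k\le\|g_T^k\|^2\le L^2\|e^k\|^2$ and $Q_k\succeq(\ell_*-M_*\|e^k\|)I$. Hence
\[
\big(\ell_*-M_*\|e^k\|\big)\|e^{k+1}\|\le\Big(L^2\|e^k\|+\frac{M_*}2\Big)\|e^k\|^2,
\]
and the first claim follows from $e^k\to0$.

Enlarging $C$ covers the finitely many remaining indices, provided that $x^j=x^*$ implies $x^{j+1}=x^*$. If $x^j=x^*$, then $g^j$ vanishes on $\supp(x^j)$ and $Q_j\succ0$, so $\langle g^j,d^j\rangle=\langle g^j,u^j\rangle\le0$. Thus $f(x^{j+1})\le f(x^*)=\lim f(x^k)$. By Lemma~\ref{lem2}, the sequence is constant from $x^{j+1}$ on, and so $x^{j+1}=x^*$.
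\end{proof}

This completes the proof of the main result. We add one observation on the range of $\tau$. The first entry of $\overline\tau$ is $2\gamma\delta/(nL^2)$, while the proof of \cite[Lemma 4.2]{YL} uses $\tau\le\gamma\delta/(nL^2)$. Theorems~\ref{global} and~\ref{quad} need neither bound, since \eqref{par} follows from the other three entries. Under the smaller bound, our lemmas also recover existence of the step sizes and identification without local convexity, now with an explicit count.

\begin{corollary}[Existence of $\alpha_k$ and identification of $T_k$]
Under the standing assumptions of this section, suppose that $\tau\le\gamma\delta/(nL^2)$ or that $f$ is convex. Then S3 terminates for every $k\ge1$, and also for $k=0$ if $x^0=0$. At most
\[
\frac{f(x^1)-\inf f}{\sigma n\lambda}
\]
indices $k\ge1$ have $T_k\ne T_{k-1}$. If $T_\infty$ is the final index set, then $F_\tau(x^k;T_\infty)\to0$.
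\end{corollary}

\begin{proof}
We have $2E_k\le\gamma P_k$ for all $k\ge1$. For convex $f$ and for gradient directions, this was shown in the proof of Lemma~\ref{lem1}(ii). For Newton directions with $n\tau L^2\le\gamma\delta$, \eqref{EP} gives $2E_k\le\gamma(\delta+\mu_k)\|u^k\|^2\le\gamma P_k$. If $x^0=0$, then \eqref{support} holds for $k=0$, and so do both lemmas. Hence S3 terminates as claimed, and \eqref{decrease} gives $\sigma\sum_{k\ge1}E_k\le f(x^1)-\inf f$. The remaining claims follow from Lemma~\ref{lem1}(i), $E_k\to0$ and \eqref{support}.
\end{proof}

\section{An example}

This section is independent of the proofs above. It shows that Theorem~\ref{global} fails if strong smoothness is weakened to \eqref{smooth}.

Let $N=2100$. Take a continuous function $h\ge0$ supported in $[-1,1]$, with $\int_{-1}^0h=1$ and $h(0)=2083/N^2$. Put $\varphi(t)=\int_{-\infty}^t(t-s)h(s)\,ds$. Then $\varphi$ is convex, Lipschitz and $C^2$, and it vanishes on $(-\infty,-1]$. Also $0\le\varphi(0)\le1$, $\varphi'(0)=1$ and $N^2\varphi''(0)=2083$. On $\mathbb R^2$, define
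\[
f(x)=\tfrac12\|x-(19,19)\|^2-\varphi(x_1-10-Nx_2)-\varphi(x_2-10-Nx_1)-\varphi(-Nx_1-Nx_2).
\]
This function is $C^2$, bounded below and symmetric in $x_1,x_2$. It satisfies \eqref{smooth} with $L=1$. Near $(0,1)$ it equals its quadratic term, so $\ell_*=1$ at that point.

Choose $\delta=\beta=1/2$, $\sigma=1/4$, $D=1$ and $\nu=1/9$, which gives $\overline\alpha=2/7$ and $\overline\tau=1/54$. Let $\tau=1/100$ and $\lambda=20000$. Then $\sqrt{2\tau\lambda}=20$, and $\lambda<\underline\lambda$ because $\nabla f(0)=(2081,2081)$. Starting from $x^0=(10,0)$, we get $\mu_0=\mu_1=1$ and the following values.
\[
\begin{array}{c|cccccc}
k&x^k&g^k&\widetilde T_k&T_k&Q_k&d^k\\\hline
0&(10,0)&(-10,2081)&\{2\}&\{2\}&-2081&(-10,1)\\
1&(0,1)&(-19,-18)&\emptyset&\{2\}&2&(0,9)
\end{array}
\]
The test \eqref{test} reads $2081\le2448.5$ for $k=0$ and $-162\le-121.5$ for $k=1$. With $\alpha=1$, the test \eqref{armijo} reads $121.5+\varphi(0)\le545.25$ and $-121.5-\varphi(0)\le-40.5$. So both Newton steps are taken in full, and $x^2=(0,10)$. By symmetry, the iterates repeat the cycle
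\[
(10,0)\to(0,1)\to(0,10)\to(1,0)\to(10,0).
\]
Thus $f$ is locally strongly convex around the accumulation point $(0,1)$, but the sequence does not converge.

\section{Conclusion}

We have reproved the global and quadratic convergence of MBNL0R over the whole parameter range stated by Ye and Li. After the first iteration $f$ never increases, and near the accumulation point each change of the index set lowers $f$ by at least $\sigma n\lambda$. The iterates are therefore trapped in one coordinate subspace, where the method is a regularized Newton iteration for a smooth, strongly convex function.

\end{document}
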